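# FIXED-ENERGY CIRCULATIONS, THE EXACT KIRCHHOFF CIRCULATION RANK, AND A UNIVERSAL VARIANCE CEILING AT LARGE VORTICITY ON 2-CONNECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a reversible Markov generator on a connected graph $G$ with $n$ vertices, perturbed by a circulation of unrestricted size (so off-diagonal entries may become negative). Eriksson proved that the worst-case asymptotic variance can be driven to zero exactly when $G$ is factor-critical, and gave a positive floor otherwise. How small can the variance be made on the remaining graphs?

First, we show that the maximum rank of a circulation is $n-1-\varphi(G)$, where $\varphi(G)$ is Frank's contraction number. This gives a min-max formula and a polynomial-time algorithm for that rank. Second, on every 2-connected graph we construct one circulation whose large multiples bound the variance of all observables in terms of the exit rates alone. With unit exit rates, the infimum of the worst-case variance on a 2-connected graph is therefore $0$ if $G$ is factor-critical and lies in $[1,2]$ otherwise, however small the spectral gap of $L$ is. Third, for 2-connected bipartite graphs with unit exit rates we find the optimum exactly. It is $1$ if every edge lies in a perfect matching and $2$ otherwise, and the optimal total variance is $2\varphi(G)-1$. The ceiling fails for 2-edge-connected graphs, and it fails for circulations that keep all rates non-negative. Finally, the vorticity-immune floor of a single observable cannot always be approached. The first and last results answer the two open questions in Eriksson's paper.

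*2020 Mathematics Subject Classification.* Primary 60J27, 05C50; Secondary 05C70, 15A03.

*Key words and phrases.* Asymptotic variance, vorticity, circulation rank, factor-critical graphs, joins, fixed-energy harmonic functions.

## 1. Introduction

An antisymmetric perturbation of a reversible sampler never increases asymptotic variances [12, 6, 2]. On a finite state space the available perturbations depend on the transition graph, and we study how much this graph limits the gain.

Let $G=(V,E)$ be a finite simple connected graph with $n\ge2$ vertices, conductances $w_{ij}=w_{ji}>0$ on its edges, and a positive probability vector $\pi$. Put
$$d_i:=\sum_jw_{ij},\qquad q_i:=d_i/\pi_i,\qquad |w|:=\sum_{e\in E}w_e .$$
The reversible generator $L$ has rates $L_{ij}=w_{ij}/\pi_i$ and exit rates $q_i$, whose extreme values are $q_{\min}$ and $q_{\max}$. The eigenvalues of $-L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We say that $L$ has *unit rates* if all $q_i=1$.

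A *circulation* is a real skew-symmetric matrix $J$ supported on $E$ with $J\mathbf 1=0$. Circulations form a vector space $\mathcal Z_1(G)$. With $D_\pi=\operatorname{diag}(\pi)$, set
$$Q_J:=L+D_\pi^{-1}J,\qquad \sigma^2(f,Q_J):=2\langle f,(-Q_J)^{-1}f\rangle_\pi$$
for $f$ in the space $L_0^2(\pi)$ of mean-zero functions. Let $\Sigma(Q_J)$ be the self-adjoint operator of this quadratic form. Its largest eigenvalue $V^*(Q_J)$ is the worst-case variance, and its trace is the total variance. We study
$$V_{\rm opt}:=\inf_{J\in\mathcal Z_1(G)}V^*(Q_J),\qquad T_{\rm opt}:=\inf_{J\in\mathcal Z_1(G)}\operatorname{Tr}\Sigma(Q_J).\tag{1}$$
The matrix $Q_J$ is a Markov generator only when $|J_{ij}|\le w_{ij}$ on every edge. As in the theorem of [3] that we strengthen, this restriction is not imposed in (1).

Let $\rho_{\rm circ}(G)$ be the maximum rank of a circulation, and put $\nu_{\rm circ}:=n-1-\rho_{\rm circ}$. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Eriksson [3, Theorem 4.2] showed that $V_{\rm opt}=0$ for factor-critical graphs, and that all other graphs satisfy
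$$V_{\rm opt}\ge 2/\lambda_{n+1-\nu_{\rm circ}}>0.\tag{2}$$
This leaves three questions, of which the first and third are posed in [3, Section 7].

1. *Rank:* Is there a polynomial-time min-max formula for $\rho_{\rm circ}(G)$?
2. *Size of the optimum:* How large is $V_{\rm opt}$ when it is positive? The only general upper bound in [3] is $V^*(L)=2/\lambda_2$, which can be arbitrarily large even with unit rates.
3. *Single observables:* Can every observable be brought down to the floor imposed by the common kernel of all circulations?

**Overview of Main Results.** Let $\varphi(G)$ be the least number of edges whose contraction makes $G$ factor-critical [4]. Throughout, 2-connected graphs have at least three vertices.

- **Exact Circulation Rank (Theorem 3.2).** Every connected graph has $\nu_{\rm circ}(G)=\varphi(G)$. The factor-criticality criterion of [3] is the case $\varphi=0$.

- **Universal Ceiling (Theorem 4.2).** If $G$ is 2-connected, there is a circulation $J$ with entries at most $|w|$ in absolute value such that
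$$\sigma^2(f,Q_{\gamma J})\le 2\Big(1+\frac2{\gamma^2}\Big)\sum_i\frac{\pi_if_i^2}{q_i}\qquad\text{for all } f\in L_0^2(\pi),\ \gamma\ne0 .$$
A version for all connected graphs replaces each block by a star.

- **Optimal Variance (Theorem 5.1).** Let $G$ be 2-connected, with unit rates and otherwise arbitrary conductances. Then:

  | $G$ | $V_{\rm opt}$ | $T_{\rm opt}$ |
  |---|---|---|
  | factor-critical | $0$ | $0$ |
  | bipartite, every edge in a perfect matching | $1$ | $1$ |
  | any other bipartite graph | $2$ | $2\varphi(G)-1$ |
  | any other graph | in $[1,2]$ | in $[\varphi(G),2\varphi(G)]$ |

  The value $2$ is the worst-case variance of independent resampling from $\pi$ at rate one. It is the best constant on each 2-connected graph with $\varphi\ge2$. Proposition 5.2 shows that 2-edge-connectivity is not enough, and that the size of our circulation is of the right order.

- **The Immune Floor (Theorem 6.1).** The answer to the third question is negative on the ten-vertex graph obtained by subdividing every edge of $K_4$.

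**Earlier work.** The variational description of the variance and its large-vorticity limit are known [6, 2, 5, 3]. For Ornstein–Uhlenbeck processes, where the skew matrix has no support constraint, optimal perturbations are studied in [8] for the convergence rate and in [15] for linear observables.

The parameter $\varphi$ and its min-max theorem are due to Frank [4]. Szegedy and Szegedy [13] connected odd ear decompositions of contractions with non-degenerate alternating forms in characteristic two. Theorem 3.2 is a counterpart for real circulations and uses the same principle.

Our circulation is the current of a *fixed-energy harmonic function* of Abrams and Kenyon [1], whose existence is also a case of Varchenko's theorem [14]. The new ingredient is identity (7), which turns this current into a Poincaré inequality on its kernel. The quartic in Section 6 is a known discriminant [7].

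## 2. The Variance Operator and Its Large-Vorticity Limit

Write $\mathcal E(v):=\sum_{\{i,j\}\in E}w_{ij}(v_i-v_j)^2$. Since $(a-b)^2\le 2a^2+2b^2$,
$$\mathcal E(v)\le2\sum_id_iv_i^2,\qquad\text{and hence}\qquad\lambda_n\le2q_{\max}.\tag{3}$$
For $g\in\mathbb R^V$ with zero sum, let $\|g\|_{-1}:=\max\{u^\top g:\mathcal E(u)\le1\}$. For a subspace $M\subseteq\mathbb R^V$ containing $\mathbf 1$, put $M_0:=M\cap L^2_0(\pi)$, and define a self-adjoint operator $\Sigma_M$ on $L_0^2(\pi)$ by
$$\langle f,\Sigma_Mf\rangle_\pi:=2\max_{v\in M}\{2\langle f,v\rangle_\pi-\mathcal E(v)\}.$$

**Lemma 2.1** (Variational formulas)**.** *Let $J\in\mathcal Z_1(G)$.*

(a) *For $f\in L_0^2(\pi)$,*
$$\sigma^2(f,Q_J)=2\max_{v\in\mathbb R^V}\big\{2\langle f,v\rangle_\pi-\mathcal E(v)-\|Jv\|_{-1}^2\big\}.\tag{4}$$
*Moreover,*
$$V^*(Q_J)=\max_{v\ \text{non-constant}}\frac{2\operatorname{Var}_\pi(v)}{\mathcal E(v)+\|Jv\|_{-1}^2}.\tag{5}$$

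(b) *$\Sigma(Q_J)\succeq\Sigma_{\ker J}$, and $\Sigma(Q_{\gamma J})\to\Sigma_{\ker J}$ as $\gamma\to\infty$.*

(c) *$\Sigma_M$ has rank $\dim M-1$. Its non-zero eigenvalues are those of $2H^{-1}$, where $H$ is the matrix of $\mathcal E$ in a $\pi$-orthonormal basis of $M_0$. Among subspaces of a fixed dimension, $\Sigma_M$ depends continuously on $M$.*

*Proof.* Fix an orthonormal basis of $L_0^2(\pi)$. Let $S$ and $\Omega$ be the matrices of $\mathcal E$ and of the form $(u,v)\mapsto u^\top Jv$. By [3, Theorem 2.1(a)], $\Sigma(Q_J)=2(S+\Omega^\top S^{-1}\Omega)^{-1}$. The matrix in parentheses has quadratic form $\mathcal E(v)+\|Jv\|_{-1}^2$, which gives (a).

Restricting (4) to $\ker J$ gives the inequality in (b). The limit is [3, Theorem 2.1(b)].

If the columns of $Z$ are the coordinates of an orthonormal basis of $M_0$, then $\Sigma_M=2Z(Z^\top SZ)^{-1}Z^\top$. This gives (c). □

## 3. Kirchhoff Circulation Rank, Contractions, and Joins

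For $F\subseteq E$, let $G/F$ be the graph obtained by contracting $F$ and discarding loops and repeated edges. The one-vertex graph counts as factor-critical. A *join* is an edge set containing at most half of the edges of every cycle.

We use **Frank's theorem** [4]: in a connected graph, the largest join has $(n-1+\varphi(G))/2$ edges, and $\varphi(G)$ can be computed in polynomial time. For 2-edge-connected $G$, the number $\varphi(G)$ is also the minimum number of even ears in an ear decomposition; see [4] and [11, Section 2.1].

The next lemma is part of [3, Theorem 4.2(a)]. We give a short proof that needs no ears.

**Lemma 3.1** (Full rank)**.** *A connected graph $\Gamma$ with $r$ vertices has a circulation of rank $r-1$ if and only if it is factor-critical.*

*Proof.* Assume $r>1$. Let $J$ have rank $r-1$, and fix a vertex $i$. Suppose that $x_i=0$ and that $Jx$ vanishes outside $i$. The entries of $Jx$ sum to zero, so $Jx=0$. Thus $x$ is constant, and hence zero. The principal submatrix of $J$ on $\Gamma-i$ is therefore non-singular, and a non-zero term of its Pfaffian is a perfect matching of $\Gamma-i$.

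Conversely, let $\Gamma$ be factor-critical. For a skew-symmetric matrix $A$ supported on $\Gamma$, the Pfaffian on each $\Gamma-i$ is a non-zero polynomial in the entries. Choose $A$ so that all these Pfaffians are non-zero. Since $r$ is odd, $A$ has rank $r-1$, and its kernel vector $x$ has no zero coordinate. Then $\operatorname{diag}(x)A\operatorname{diag}(x)$ is a circulation of rank $r-1$. □

**Theorem 3.2** (Min-max formula for the circulation rank)**.** *Let $G$ be connected, and write $\varphi=\varphi(G)$.*

(a) Rank formula. *We have*
$$\rho_{\rm circ}(G)=n-1-\varphi=2\min_{F\ \text{a join}}\big(n-1-|F|\big).$$
*In particular, $\rho_{\rm circ}(G)$ is computable in deterministic polynomial time.*

(b) Surviving modes. *For every $J\in\mathcal Z_1(G)$, at least $\varphi$ eigenvalues of $\Sigma(Q_J)$ are at least $1/q_{\max}$. For $J$ in a dense open subset of $\mathcal Z_1(G)$, the limit of $\Sigma(Q_{\gamma J})$ as $\gamma\to\infty$ has rank exactly $\varphi$.*

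(c) Bipartite graphs. *If $G$ is bipartite and $n\geq4$, then $\varphi\ge1$, with equality if and only if every edge lies in a perfect matching.*

*Proof of (a).* Given $F\subseteq E$, let $V_1,\dots,V_r$ be the vertex sets of the components of $(V,F)$. Let $P$ be the $n\times r$ matrix with columns $\mathbf 1_{V_a}$. The map $J\mapsto P^\top JP$ sends $\mathcal Z_1(G)$ into $\mathcal Z_1(G/F)$.

This map is onto. Given a circulation on $G/F$, place its value on each edge $\{a,b\}$ on one edge of $G$ between $V_a$ and $V_b$. The row sums of the resulting skew-symmetric matrix add up to zero over each $V_a$. They can therefore be cancelled by a flow on a spanning tree of $V_a$, which does not change $P^\top JP$.

Choose $F$ with $|F|=\varphi$ and $G/F$ factor-critical. By Lemma 3.1 and surjectivity, some $J$ satisfies
$$\operatorname{rank}J\ge\operatorname{rank}P^\top JP=r-1\ge n-1-\varphi .$$

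For the reverse inequality, take any $J\in\mathcal Z_1(G)$ and write $\dim\ker J=k+1$. The edge functionals $v\mapsto v_i-v_j$ vanish simultaneously only on constants. So there is a set $F$ of $k$ edges whose functionals form a basis of the dual of $\ker J/\operatorname{span}(\mathbf 1)$. Their independence makes $F$ a forest, so $r=n-k$.

By the choice of $F$, we have $\operatorname{im}P\cap\ker J=\operatorname{span}(\mathbf 1)$. Counting dimensions gives $\operatorname{im}P+\ker J=\mathbb R^V$. Suppose $P^\top JPx=0$. Then $JPx$ is orthogonal to $\operatorname{im}P$, and by skew-symmetry it is orthogonal to $\ker J$. Hence $JPx=0$, and $x$ is constant.

Thus $P^\top JP$ has rank $r-1$, and $G/F$ is factor-critical by Lemma 3.1. It follows that $\varphi\le k$, that is, $\operatorname{rank}J\le n-1-\varphi$. The join formula and the algorithm now follow from Frank's theorem.

*Proof of (b).* By (a), $\dim\ker J\ge\varphi+1$. Equality holds wherever a certain non-zero polynomial on $\mathcal Z_1(G)$ does not vanish. By Lemma 2.1(c) and (3), every non-zero eigenvalue of $\Sigma_{\ker J}$ is at least $1/q_{\max}$. Now apply Lemma 2.1(b).

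*Proof of (c).* This fact belongs to the theory in [4]; we include a proof. Let $X,Y$ be the color classes. Every circulation annihilates $\mathbf 1_X$ and $\mathbf 1_Y$, so $\varphi\ge1$ by (a).

If $\varphi=1$, choose $J$ with $\ker J=\operatorname{span}(\mathbf 1_X,\mathbf 1_Y)$, and let $\{a,b\}$ be an edge. Suppose that $x_a=x_b=0$ and that $Jx$ is supported on $\{a,b\}$. Since $Jx$ is orthogonal to $\mathbf 1_X$ and $\mathbf 1_Y$, we get $Jx=0$ and then $x=0$. So $J$ is non-singular on $G-a-b$, and this graph has a perfect matching.

Conversely, suppose that every edge lies in a perfect matching. By [10, Theorem 4.1.1], $G-a'-b'$ then has a perfect matching for all $a'\in X$ and $b'\in Y$. Fix an edge $e=\{a,b\}$ with $a\in X$. Perfect matchings of $G-a-b$, $G-a'-b$ and $G-a-b'$ give perfect matchings of $G/e$ after deletion of the contracted vertex, of $a'\neq a$, and of $b'\neq b$, respectively. Hence $G/e$ is factor-critical. □

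## 4. Fixed-Energy Circulations and the Variance Ceiling

Maximal rank minimizes the number of surviving modes, but does not control their variance. For that we need a circulation adapted to the conductances. The next lemma is a form of [1, Theorems 1 and 2].

**Lemma 4.1** (Circulations with prescribed edge energies)**.** *Let $G$ be 2-connected and let $e_0=\{s,t\}\in E$. Choose $c_e>0$ for $e\ne e_0$, and set $c_{e_0}:=-\sum_{e\neq e_0}c_e$. Then there are $h:V\to[0,1]$ and $J\in\mathcal Z_1(G)$ such that*
$$J_{ij}(h_j-h_i)=c_{ij}\quad\text{and}\quad|J_{ij}|\le|c_{e_0}|\qquad\text{for all }\{i,j\}\in E.\tag{6}$$

*Proof.* By [9], the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor. Orient each edge other than $e_0$ from its earlier to its later end. Let
$$\mathcal P:=\{h\in\mathbb R^V: h_s=0,\ h_t=1,\ h_i\le h_j\text{ whenever }i\to j\}.$$
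Every vertex lies on a directed path from $s$ to $t$, so $\mathcal P$ is a compact subset of $[0,1]^V$. The function $\prod_{i\to j}(h_j-h_i)^{c_{ij}}$ is continuous on $\mathcal P$, and is positive at any $h$ that increases strictly along the ordering. Let $h$ maximize it. Then $h_i<h_j$ whenever $i\to j$.

Define $J_{ij}:=c_{ij}/(h_j-h_i)$ on every edge, including $e_0$. This matrix is skew-symmetric. Differentiating the logarithm of the product in $h_i$ gives $(J\mathbf 1)_i=0$ for $i\ne s,t$. Consequently
$$(J\mathbf 1)_t=h^\top J\mathbf 1=\sum_{\{i,j\}\in E}J_{ij}(h_i-h_j)=-\sum_{e\in E}c_e=0 .$$
Since $\mathbf 1^\top J\mathbf 1=0$, also $(J\mathbf 1)_s=0$. So $J$ is a circulation.

Off $e_0$, it is a positive acyclic flow from $s$ to $t$ of value $J_{ts}=|c_{e_0}|$. Such a flow is a sum of flows along directed $s$–$t$ paths, so no edge carries more than $|c_{e_0}|$. □

Now let $G$ be any connected graph, and fix a root $s\in V$. Each block $B$ (a bridge or a maximal 2-connected subgraph) has a unique vertex $s_B$ closest to $s$. Every vertex $i\ne s$ lies in $B-s_B$ for exactly one block $B$. Join $i$ to that $s_B$ by an edge of conductance $d_i^B:=\sum_{j\in B}w_{ij}$. This defines a tree with Dirichlet form
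$$\mathcal N(v):=\sum_B\mathcal N_B(v),\qquad \mathcal N_B(v):=\sum_{i\in B}d_i^B(v_i-v_{s_B})^2 .$$
Let $L_{\rm tree}$ be the reversible generator with these conductances and stationary measure $\pi$.

**Theorem 4.2** (Universal variance ceiling)**.** *For every connected $G$, all conductances $w$ and every root $s$, there is $J\in\mathcal Z_1(G)$, independent of $\pi$ and with $\max|J_{ij}|\le|w|$, that has the following properties.*

(a) Kernel identity. *$\mathcal E(v)=\mathcal N(v)$ for all $v\in\ker J$.*

(b) Tree comparison. *For all $\pi$, all $f\in L_0^2(\pi)$ and all $\gamma\ne0$,*
$$\sigma^2(f,Q_{\gamma J})\le(1+2\gamma^{-2})\,\sigma^2(f,L_{\rm tree}).$$

(c) Ceiling. *If $G$ is 2-connected, then for all $f\in L_0^2(\pi)$ and $\gamma\neq0$,*
$$\sigma^2(f,Q_{\gamma J})\le2(1+2\gamma^{-2})\sum_{i\ne s}\frac{\pi_if_i^2}{q_i},\qquad V^*(Q_{\gamma J})\le\frac{2(1+2\gamma^{-2})}{q_{\min}} .$$

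*Proof of (a).* In each 2-connected block $B$, choose an edge $e_0$ at $s_B$. Apply Lemma 4.1 with $c_e=w_e$ for the other edges of $B$, obtaining $h^B$ and $J^B$. For a bridge, put $J^B=0$. Let $J:=\sum_BJ^B$. The bound on its entries follows from (6).

Fix $v\in\mathbb R^V$ and a 2-connected block $B$, and put $z:=v|_B-v_{s_B}$. Products of functions are pointwise. Pairing the terms $(i,j)$ and $(j,i)$ and using (6), we obtain
$$(h^Bz)^\top J^Bz=\sum_{\{i,j\}\in E(B)}J^B_{ij}(h^B_i-h^B_j)z_iz_j=-\sum_{\{i,j\}\in E(B)}w_{ij}z_iz_j.\tag{7}$$
The exceptional edge $e_0$ contributes zero to both sums, because $z_{s_B}=0$.

The part of $\mathcal E$ coming from $B$ is
$$\mathcal E_B(v)=\mathcal N_B(v)-2\sum_{\{i,j\}\in E(B)}w_{ij}z_iz_j .$$
Put $u^B:=(2h^B-1)z$. Since $z^\top J^Bz=0$, identity (7) gives
$$\mathcal E_B(v)=\mathcal N_B(v)+(u^B)^\top J^Bz .\tag{8}$$
Since $|2h^B-1|\le1$, inequality (3) on $B$ gives $\mathcal E_B(u^B)\le2\mathcal N_B(v)$. For a bridge, both relations hold with $u^B=0$.

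Working outward from $s$, choose $u\in\mathbb R^V$ that differs from $u^B$ by a constant on each block $B$. Each $J^B$ annihilates constants on both sides. Summing (8) over blocks therefore gives $\mathcal E(v)=\mathcal N(v)+u^\top Jv$, with $\mathcal E(u)\le2\mathcal N(v)$. Hence
$$|\mathcal E(v)-\mathcal N(v)|\le\sqrt{2\mathcal N(v)}\ \|Jv\|_{-1}\qquad\text{for all }v\in\mathbb R^V.\tag{9}$$
This proves (a).

*Proof of (b).* Put $x=\mathcal N(v)^{1/2}$, $a=\mathcal E(v)^{1/2}$ and $b=\|Jv\|_{-1}$. By (9), $x^2\le a^2+\sqrt2\,xb$. This implies $x\le a+\sqrt2\,b$: the claim is clear if $x\le a$, and otherwise we use $a^2\le ax$ and divide by $x$. By the Cauchy–Schwarz inequality, with $\kappa:=1+2\gamma^{-2}$,
$$\mathcal N(v)\le\kappa\big(\mathcal E(v)+\|\gamma Jv\|_{-1}^2\big).$$
Inserting this into (4) yields
$$\sigma^2(f,Q_{\gamma J})\le2\max_v\{2\langle f,v\rangle_\pi-\mathcal N(v)/\kappa\}=\kappa\,\sigma^2(f,L_{\rm tree}).$$

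*Proof of (c).* There is only one block, so $\mathcal N(v)=\sum_i\pi_iq_i(v_i-v_s)^2$. Since $f$ has mean zero, we may take $v_s=0$ in the last maximum. Maximizing over each remaining coordinate gives
$$\sigma^2(f,L_{\rm tree})=2\sum_{i\neq s}\pi_if_i^2/q_i .\qquad\square$$

## 5. Optimal Variance on 2-Connected Graphs

We now combine the two constructions, so that one circulation controls both the number and the size of the surviving modes.

**Theorem 5.1** (Two-sided bounds and exact bipartite optimum)**.** *Let $G$ be 2-connected, and write $\varphi=\varphi(G)$.*

(a) General rates. *For each $\varepsilon>0$ there is a circulation $J$ such that at most $\varphi$ eigenvalues of $\Sigma(Q_J)$ exceed $\varepsilon$, and none exceeds $2/q_{\min}+\varepsilon$. If $\varphi=0$, then $V_{\rm opt}=T_{\rm opt}=0$. If $\varphi\ge1$, then*
$$\frac1{q_{\max}}\le\frac2{\lambda_{n+1-\varphi}}\le V_{\rm opt}\le\frac2{q_{\min}},\qquad\frac{\varphi}{q_{\max}}\le T_{\rm opt}\le\frac{2\varphi}{q_{\min}} .$$

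(b) Bipartite graphs. *If $G$ is bipartite and $L$ has unit rates, then $T_{\rm opt}=2\varphi-1$, and*
$$V_{\rm opt}=\begin{cases}1&\text{if every edge lies in a perfect matching,}\\2&\text{otherwise.}\end{cases}$$

(c) Sharpness on each graph. *If $\varphi\ge2$, the supremum of $V_{\rm opt}$ over all unit-rate generators on $G$ equals $2$.*

*Proof of (a).* Let $J^0$ be the circulation of Theorem 4.2. By Theorem 3.2, there are circulations $J_m\to J^0$ with $\dim\ker J_m=\varphi+1$. Passing to a subsequence in the Grassmannian, we may assume $\ker J_m\to U$, where
$$\mathbf 1\in U\subseteq\ker J^0,\qquad\dim U=\varphi+1 .$$
By Lemma 2.1(b) and (c), we can choose $\gamma_m$ so large that
$$\Sigma(Q_{\gamma_mJ_m})\longrightarrow\Sigma_U.\tag{10}$$
For $v\in U_0$, Theorem 4.2(a) gives
$$\mathcal E(v)=\sum_i\pi_iq_i(v_i-v_s)^2\ge q_{\min}\|v\|_\pi^2 .$$
Thus $\Sigma_U$ has rank $\varphi$, and its eigenvalues are at most $2/q_{\min}$. With (10), this proves the first assertion, the case $\varphi=0$, and both upper bounds. The lower bounds follow from (2), (3) and Theorem 3.2.

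*Proof of (b).* Unit rates mean $\pi_i=d_i$, so the color classes $X$ and $Y$ each have mass $1/2$. The function $\chi:=\mathbf 1_X-\mathbf 1_Y$ has mean zero and norm one. It satisfies $-L\chi=2\chi$, and it lies in the kernel of every circulation.

For the lower bounds, take any circulation $J$. Put $M:=\ker J$ and $k:=\dim M-1\ge\varphi$. Since $J(\chi v)=-\chi\,Jv$, the space $M$ is the direct sum of its parts supported on $X$ and on $Y$. So $M_0$ has an orthonormal basis consisting of $\chi$ and $k-1$ functions, each supported on one color class.

A function $v$ supported on one class has $\mathcal E(v)=\|v\|_\pi^2$. Hence the matrix $H$ of Lemma 2.1(c) has diagonal $(2,1,\dots,1)$. Every positive definite matrix satisfies $(H^{-1})_{aa}\ge1/H_{aa}$. Using Lemma 2.1(b), we obtain
$$\operatorname{Tr}\Sigma(Q_J)\ge2\operatorname{Tr}H^{-1}\ge2k-1\ge2\varphi-1 .$$
The same inequality gives $V^*(Q_J)\ge1$ in all cases, and $V^*(Q_J)\ge2$ when $\varphi\ge2$.

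For the upper bounds, note that the space $U$ from (a) contains $\chi$. Since $\chi$ is an eigenvector of $-L$ with eigenvalue $2$, one of the $\varphi$ non-zero eigenvalues of $\Sigma_U$ equals $1$. The others are at most $2$. By (10), the lower bounds are the exact infima. Theorem 3.2(c) identifies the case $\varphi=1$.

*Proof of (c).* Number the vertices $1,\dots,n$ so that each $i\ge2$ has an earlier neighbor. Give the edge $\{i,j\}$ conductance proportional to $\varepsilon^{\max(i,j)}$, normalized so that $\pi_i:=d_i$ is a probability vector. Then $-L$ is similar to $I-A$, where $A_{ij}=w_{ij}/\sqrt{d_id_j}$.

Before normalization, as $\varepsilon\to0$, we have $d_1\sim d_2\sim\varepsilon^2$, and $d_i$ has order $\varepsilon^i$ for $i\ge3$. Hence $A_{12}\to1$. For $i<j$ with $j\ge3$,
$$A_{ij}=O\big(\varepsilon^{(j-\max(i,2))/2}\big)\to0 .$$
The spectrum of $-L$ therefore tends to $0,1,\dots,1,2$. For $\varphi\ge2$, part (a) gives $2\ge V_{\rm opt}\ge2/\lambda_{n-1}\to2$. □

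The next result shows the limits of the ceiling. By *simple random walk* we mean $w_e=1/(2|E|)$ and $\pi_i=d_i$. It has unit rates and $|w|=1/2$.

**Proposition 5.2** (Connectivity and amplitude are both needed)**.** *Let $k\ge2$.*

(a) *There is a 2-edge-connected graph with $3k+1$ vertices on which simple random walk has $V_{\rm opt}\ge k^2/6$.*

(b) *For simple random walk on the ladder with $k$ rungs, every circulation with $\max|J_{ij}|\le\gamma|w|$ satisfies*
$$V^*(Q_J)\ge\max\Big\{1,\ \frac{k^2-1}{3+54\gamma^2k^2}\Big\}.$$
*Letting $k\to\infty$ shows that the bound on $V^*$ in Theorem 4.2(c) is optimal up to an absolute constant for each $\gamma>0$. If $Q_J$ is a Markov generator, then $V^*(Q_J)\ge(k^2-1)/57$.*

*Proof of (a).* Take the union of the 4-cycles $(x_{j-1},x_j,y_j,z_j)$ for $1\le j\le k$. Put $v(x_j)=v(z_j)=j$ and $v(y_j)=j-1$. On each cycle $v$ agrees at opposite vertices, so $Jv=0$ for every circulation $J$.

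The function $v$ changes by one across every edge, so $\mathcal E(v)=1/2$. Each value $0,\dots,k$ has probability at least $1/(2(k+1))$, so $\operatorname{Var}_\pi(v)\ge k^2/24$. Apply (5).

*Proof of (b).* The ladder has even order, so it is not factor-critical, and $V^*(Q_J)\ge1$ by Theorem 3.2(b).

Let its rungs be $\{a_j,b_j\}$, let $m=3k-2$ be its number of edges, and put $v(a_j)=v(b_j)=j$. Then $\mathcal E(v)=(k-1)/m\le1/3$. Each rung has mass at least $2/(3k)$, so $\operatorname{Var}_\pi(v)\ge(k^2-1)/18$.

The net flow across any cut is zero. Thus $\theta_j:=J(a_j,a_{j+1})=-J(b_j,b_{j+1})$, and $|\theta_j|\le\gamma/2$. With $\theta_0=\theta_k=0$, every $u$ satisfies
$$u^\top Jv=\sum_{j=1}^k(\theta_j+\theta_{j-1})\big(u(a_j)-u(b_j)\big)\le\gamma\sqrt{2km\,\mathcal E(u)} .$$
Hence $\|Jv\|_{-1}^2\le6\gamma^2k^2$, and (5) gives the second lower bound. For a Markov generator we may take $\gamma=1/m\le1/k$. □

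## 6. Attainability of the Vorticity-Immune Floor

Let
$$\mathcal I(G):=\bigcap_{J\in\mathcal Z_1(G)}\ker J,\qquad\mathcal R(G):=\bigcup_{J\in\mathcal Z_1(G)}\operatorname{im}J\subseteq\mathcal I(G)^\perp,$$
where the orthogonal complement is Euclidean. By [3, Theorem 3.1], for 2-connected $G$ the space $\mathcal I(G)$ consists of the functions constant on each color class if $G$ is bipartite, and of the constants otherwise.

Every circulation satisfies $\sigma^2(f,Q_J)\ge\langle f,\Sigma_{\mathcal I(G)}f\rangle_\pi$, and the right side is the *immune floor* of $f$. The second question of [3, Section 7] asks whether $\mathcal R(G)=\mathcal I(G)^\perp$ always holds. This would make the floor the exact infimum for every $f$.

**Theorem 6.1** (The images have full dimension but need not be dense)**.**

(a) *For every connected $G$, the set $\mathcal R(G)$ has non-empty interior in $\mathcal I(G)^\perp$.*

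(b) *Let $G$ be $K_4$ with every edge subdivided once. Then $\mathcal R(G)$ is not dense in $\mathcal I(G)^\perp$. For all $w$ and $\pi$, some $f\in L_0^2(\pi)$ has immune floor zero but satisfies $\inf_J\sigma^2(f,Q_J)>0$.*

*Proof of (a).* First let $G$ be 2-connected. In Lemma 4.1 we have $(Jh)_i=\sum_jc_{ij}$. The vectors $c$ allowed there form a non-empty open subset of the hyperplane $\sum_ec_e=0$.

Consider the linear map $c\mapsto(\sum_jc_{ij})_i$ on this hyperplane. A function $v$ is orthogonal to its range exactly when $v_i+v_j$ is the same on all edges. This means that $v$ agrees at any two vertices with a common neighbor, which is equivalent to $v\in\mathcal I(G)$. So the map is onto $\mathcal I(G)^\perp$, and is therefore open.

In general, $\mathcal I(G)^\perp$ is the sum of the spaces $\mathcal I(B)^\perp$ over the 2-connected blocks. The potentials $h^B$ can be glued after adding constants, as in the proof of Theorem 4.2. Hence $\mathcal R(G)$ contains the sum of the open sets found in the blocks.

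*Proof of (b).* Label the original vertices $1,\dots,4$. For $g\in\mathbb R^V$, write $g_{ij}$ for its value at the midpoint of $\{i,j\}$. Set
$$p_1=g_{12}g_{34},\quad p_2=g_{13}g_{24},\quad p_3=g_{14}g_{23},\qquad\Delta(g):=(p_3-p_1-p_2)^2-4p_1p_2 .$$
On $\sum g_{ij}=0$, this is the logarithmic discriminant in [7, Example 1.1], where it is observed to take negative values.

A circulation $J$ on $G$ corresponds to a circulation $C$ on $K_4$. If $g=Jv$, then $g_{ij}=C_{ij}R_{ij}$, where $R_{ij}:=v_j-v_i$. Put
$$\alpha=(C_{12}C_{34},\,C_{13}C_{42},\,C_{14}C_{23}),\qquad\beta=(R_{12}R_{34},\,R_{13}R_{42},\,R_{14}R_{23}).$$
The $4\times4$ skew-symmetric matrices $C$ and $R$ are singular, since $C\mathbf 1=0$ and $R$ has rank at most two. Their Pfaffians vanish, which says that $\sum\alpha_a=\sum\beta_a=0$. As $p_a=\alpha_a\beta_a$, we get $p_3-p_1-p_2=\alpha_1\beta_2+\alpha_2\beta_1$. Therefore
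$$\Delta(g)=(\alpha_1\beta_2-\alpha_2\beta_1)^2\ge0\qquad\text{for all }g\in\mathcal R(G).$$

Now let $g$ vanish on the original vertices, and take
$$g_{12}=g_{34}=g_{13}=g_{24}=1,\qquad g_{14}=-1,\qquad g_{23}=-3 .$$
It sums to zero on both color classes, so $g\in\mathcal I(G)^\perp$. But $\Delta(g)=-3$, so $g$ has Euclidean distance $\delta>0$ from $\mathcal R(G)$.

Put $f:=D_\pi^{-1}g$. Then $\langle f,v\rangle_\pi=g^\top v=0$ on $\mathcal I(G)$, so $f$ has mean zero and immune floor zero. Given $J$, let $y$ be the Euclidean projection of $g$ onto $\ker J=(\operatorname{im}J)^\perp$. Its norm is at least $\delta$. Taking $v=y/(2\max_id_i)$ in (4) and using (3) gives
$$\sigma^2(f,Q_J)\ge\delta^2/\max_id_i ,$$
a positive bound independent of $J$. □

## 7. Open Questions

1. *Non-bipartite graphs.* For a 2-connected non-bipartite graph with unit rates and $\varphi\ge1$, Theorem 5.1 determines $V_{\rm opt}$ and $T_{\rm opt}$ only within a factor of two. Can they be computed to arbitrary accuracy in polynomial time?

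2. *Dense images.* For which graphs is $\mathcal R(G)$ dense in $\mathcal I(G)^\perp$? By Theorem 6.1(a), the dimension of $\mathcal R(G)$ is never the obstruction.
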